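# A Good Empirical Test Exists, Unless the Expert's Randomization May Be Finitely Additive

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker tests an expert who announces the law of a stochastic process. Sandroni (2004) claims that any test that is likely to pass the true law can be survived, with the same probability, by an ignorant expert who randomizes. As stated, with countably additive randomization, the claim is false and so has no proof. Its failure is known from later work. I give a short counterexample and locate the error. I then prove two corrected versions without citing a minimax theorem. The claim holds for every test if the randomization may be finitely additive. It holds with a finite lottery if the histories at which the test may reject contain no infinite, pairwise incompatible family. This condition on the histories cannot be weakened.

## 1. Introduction

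Alice is about to observe a sequence of 0's and 1's. An expert hands her, in advance, a probability measure that he says will generate the sequence. She would like a test that he is likely to pass if he is right, but that he cannot count on surviving if he knows nothing. Sandroni (2004) calls such a test good, and his main result asserts that there is none.

That result cannot be given a simpler proof, because it is false. Suppose that Alice uses the announced measure to set a deadline, late enough that the first 1 is unlikely to arrive after it. She rejects the expert if the first 1 does arrive after the deadline. A truthful expert is likely to pass. An expert who draws his announcement at random also draws his deadline at random, and a random deadline is unlikely to exceed a sufficiently distant date. If the first 1 arrives on that date, he is very likely to be rejected.

The existence of good tests is not new. Dekel and Feinberg (2006) construct a nonmanipulable test under the continuum hypothesis. Olszewski and Sandroni (2009a, Corollary 1) construct one that rejects in finite time, without that hypothesis. See also Shmaya (2008) and Olszewski and Sandroni (2009b). The deadline test is the punctured-cylinder construction of Olszewski and Sandroni (2009a), applied to one sequence instead of a dense set of them. Pomatto, Al-Najjar and Sandroni (2014, Theorem 3) also build a test around one sequence. I claim no novelty for the example. It is included because it refutes the 2004 statement under that paper's own definitions and shows which step fails.

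The rest of this paper proves what can be saved. Both positive results come from one lemma: on any finite set of outcome sequences, a finite lottery over announcements passes with the probability guaranteed to the truth. The first result adds a compactness argument. It keeps every test, every sequence and the exact bound of the original claim, but the randomization is only finitely additive. The second result keeps countable additivity. It determines exactly how the histories at which Alice may reject must be restricted for the original conclusion to hold.

The ingredients are classical. The lemma is a case of von Neumann's minimax theorem. Minimax reasoning about tests goes back to Hart's argument for calibration, reported in Foster and Vohra (1998), and to Sandroni (2003). I prove the lemma directly, using the quadratic potential familiar from Brown and von Neumann (1950), Blackwell (1956) and Hart and Mas-Colell (2000). The finitely additive result could also be derived from the minimax theorem of Heath and Sudderth (1972). It differs from Theorem 2 of Pomatto, Al-Najjar and Sandroni (2014), where finite additivity concerns the announcements rather than the randomization. I know of no earlier statement of the characterization in terms of histories.

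Section 2 states the results and explains the argument informally. Section 3 concludes. Section 4 contains the proofs.

## 2. Model and Results

The model and Definitions 1–4 follow Sandroni (2004). Let $\Omega=\{0,1\}^\infty$. For a finite history $s$, the cylinder $C(s)\subseteq\Omega$ consists of the sequences that begin with $s$. Two histories are *incompatible* if their cylinders are disjoint. Otherwise the cylinders are nested. Let $\Delta(\Omega)$ be the set of countably additive probability measures on the $\sigma$-algebra generated by the cylinders.

**Definition 1.** A *test* is any function $T:\Omega\times\Delta(\Omega)\to\{0,1\}$, where 0 means rejection. Set $T_\infty(w,P)=0$ if $T(\cdot,P)$ vanishes on some cylinder containing $w$, and $T_\infty(w,P)=1$ otherwise.

Thus $T_\infty$ records the rejections that occur in finite time, and $T\le T_\infty$.

**Definition 2.** A test $T$ *does not reject the truth with probability $1-\varepsilon$* if
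$$P\{w\mid T(w,P)=1\}\ge 1-\varepsilon\quad\text{for all }P\in\Delta(\Omega).$$

**Definition 3.** *Rejection can be avoided with probability $1-\varepsilon$* if there is a countably additive probability $\zeta$, on some $\sigma$-algebra of subsets of $\Delta(\Omega)$ that contains the sets below, such that
$$\zeta\{P\mid T_\infty(w,P)=1\}\ge 1-\varepsilon\quad\text{for all }w\in\Omega.$$

**Definition 4.** A test is *good* if there is an $\varepsilon\in[0,1]$ for which the condition in Definition 2 holds and the one in Definition 3 fails.

Countable additivity in Definition 3 is the original meaning. Sandroni (2004) obtains $\zeta$ from Carathéodory's extension theorem and uses its continuity along increasing unions. The first proposition therefore refutes his main result.

**Proposition 1.** *For each $\varepsilon\in(0,1)$ there is a test $T$ that does not reject the truth with probability $1-\varepsilon$ and satisfies*
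$$\inf_{w\in\Omega}\ \zeta\{P\mid T_\infty(w,P)=1\}=0$$
*for every countably additive probability $\zeta$ under which these sets are measurable. In particular, a good test exists.*

A *finitely additive probability* is a nonnegative set function of total mass one that is additive on pairs of disjoint sets. If the expert may use one, the original claim becomes true. He then avoids even those rejections that depend on the entire infinite sequence.

**Proposition 2.** *Let $\varepsilon\in[0,1]$, and suppose that $T$ does not reject the truth with probability $1-\varepsilon$. Then there is a finitely additive probability $\zeta$, defined on all subsets of $\Delta(\Omega)$, such that for every $w\in\Omega$*
$$\zeta\{P\mid T_\infty(w,P)=1\}\ \ge\ \zeta\{P\mid T(w,P)=1\}\ \ge\ 1-\varepsilon .$$

To keep countable additivity, one must restrict the test. Let $S$ be a set of finite histories.

**Definition 5.** A test $T$ *rejects only at $S$* if, whenever $T_\infty(w,P)=0$, there is an $s\in S$ such that $w\in C(s)$ and $T(\cdot,P)$ vanishes on $C(s)$.

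A *finite lottery* is a probability on $\Delta(\Omega)$ with finite support. It is countably additive on the $\sigma$-algebra of all subsets.

**Proposition 3.** *Fix $\varepsilon\in(0,1)$ and a set $S$ of finite histories. The following are equivalent.*

*(a) $S$ does not contain infinitely many pairwise incompatible histories.*

*(b) For every test that rejects only at $S$ and does not reject the truth with probability $1-\varepsilon$, rejection can be avoided with probability $1-\varepsilon$.*

*When (a) holds, a finite lottery suffices in (b).*

The idea behind the positive results is as follows. Fix finitely many sequences. For each of them, consider the amount by which a lottery's rejection probability exceeds $\varepsilon$. Choose the lottery that minimizes the sum of the squared excesses. If any excess remains, the normalized excesses form a probability measure on $\Omega$, and the expert is free to announce this measure. Because the test does not reject the truth, moving a little weight to that announcement lowers the sum. Hence no excess remains. Compactness then gives Proposition 2. Under condition (a) of Proposition 3 no limit is needed, because finitely many sequences stand in for all the others.

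## 3. Conclusion

Whether a good test exists depends on what counts as randomization. Against countably additive randomization, a deadline for the first 1 is a good test. Against finitely additive randomization, no test is good. The second statement is a correction of the 2004 claim, not a proof of it. In particular, it does not give the ignorant expert an ordinary random device with which to survive every test.

## 4. Proofs

### The counterexample

**Proof of Proposition 1.** Let $s^1,s^2,\ldots$ be any pairwise incompatible histories. For instance, let $s^n$ consist of $n-1$ zeros followed by a one. The sets $U_m=\bigcup_{n\ge m}C(s^n)$ decrease to the empty set. So each $P\in\Delta(\Omega)$ has a least index $m(P)$ with $P(U_{m(P)})\le\varepsilon$. Define
$$T(w,P)=0\iff w\in U_{m(P)}.$$
This test does not reject the truth with probability $1-\varepsilon$. Also $T_\infty=T$, because each $U_m$ is a union of cylinders.

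Pick $w^n\in C(s^n)$. Then
$$\{P\mid T_\infty(w^n,P)=1\}=\{P\mid m(P)>n\}.$$
These sets decrease to the empty set, so their measures under any countably additive $\zeta$ tend to $0$. Since $1-\varepsilon>0$, the test is good. ∎

**Remark 1.** The error in Sandroni (2004) is his statement (4.1). Let $D(s)$ be the set of announcements rejected throughout $C(s)$. That statement asserts that every sequence of randomizations has a subsequence that converges, on the algebra generated by the sets $D(s)$, to a countably additive probability. Diagonalization yields only a finitely additive limit.

For the test above, $D(s^n)=\{P\mid m(P)\le n\}$, and these sets increase to $\Delta(\Omega)$. Let $P_k$ be the point mass at $w^k$, and let $\zeta_k$ select $P_k$ with certainty. Since $m(P_k)=k+1$, we have $\zeta_k(D(s^n))=0$ for all $k\ge n$. Every subsequential limit thus gives mass zero to each $D(s^n)$ and mass one to their union.

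Accepting a finitely additive limit does not by itself repair the original argument, whose last step uses countable additivity again. The proof of Proposition 2 avoids that step by working with finite sets of sequences instead of finite horizons.

**Remark 2.** The original claim does hold at the two remaining values of $\varepsilon$. For $\varepsilon=1$ there is nothing to prove. For $\varepsilon=0$, the expert announces the fair-coin measure. It gives every cylinder positive probability, so it cannot be rejected throughout any cylinder.

### The corrected statements

**Lemma 1.** *Suppose that $T$ does not reject the truth with probability $1-\varepsilon$. For every nonempty finite $F\subset\Omega$, there is a finite lottery $\zeta$ such that $\zeta\{P\mid T(w,P)=1\}\ge1-\varepsilon$ for all $w\in F$.*

**Proof.** For $P\in\Delta(\Omega)$, define $v^P\in\{0,1\}^F$ by $v^P_w=1-T(w,P)$. There are finitely many such vectors, so their convex hull $K$ is compact. Each point of $K$ is the vector of rejection probabilities of some finite lottery. Choose $x\in K$ to minimize
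$$f(x)=\sum_{w\in F}\big(\max\{x_w-\varepsilon,0\}\big)^2,$$
and put $a_w=\max\{x_w-\varepsilon,0\}$. It suffices to show that $a=0$.

Suppose not, and let $P$ give each $w\in F$ probability proportional to $a_w$. Definition 2, applied to $P$, says that $\sum_w a_wv^P_w\le\varepsilon\sum_w a_w$. The function $f$ is differentiable, with gradient $2a$ at $x$. Its derivative at $x$ in the direction $v^P-x$ is nonnegative, because the segment from $x$ to $v^P$ lies in $K$. Hence
$$0\ \le\ \sum_{w\in F}a_w(v^P_w-x_w)\ \le\ \sum_{w\in F}a_w(\varepsilon-x_w)\ =\ -\sum_{w\in F}a_w^2\ <\ 0,$$
a contradiction. ∎

**Proof of Proposition 2.** Tychonoff's theorem states that any product of compact spaces is compact. So the space of all functions from the subsets of $\Delta(\Omega)$ to $[0,1]$ is compact in the product topology. For $w\in\Omega$, let $Z_w$ consist of those functions $\zeta$ that are finitely additive probabilities and satisfy $\zeta\{P\mid T(w,P)=1\}\ge1-\varepsilon$.

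Each $Z_w$ is closed, since each of its defining conditions is a linear equation or weak inequality in finitely many coordinates. By Lemma 1, any finitely many of the sets $Z_w$ have a common point. Hence all of them have a common point $\zeta$. The remaining inequality follows from $T\le T_\infty$. ∎

**Proof of Proposition 3.** If (a) fails, choose the histories $s^n$ in the proof of Proposition 1 from $S$. The resulting test rejects only at $S$, so (b) fails.

Now assume (a). I first show that some finite set meets $C(s)$ for every $s\in S$. Call a history $u$ *large* if no finite subset of $\Omega$ meets all the cylinders $C(s)$ with $s\in S$ equal to or extending $u$. If neither $u0$ nor $u1$ is large, then $u$ is not large: combine the two finite sets and add one point of $C(u)$.

Suppose that the empty history is large. Then there is a sequence $w$ all of whose initial segments are large. For each $t$, the finite set $\{w\}$ must therefore miss $C(s)$ for some $s\in S$ that extends the first $t$ outcomes of $w$. This $s$ first disagrees with $w$ after period $t$. So $S$ contains infinitely many histories whose first disagreements with $w$ occur in distinct periods. Any two of them differ in the earlier of their two periods, so they are incompatible. This contradicts (a).

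Thus some nonempty finite $F$ meets $C(s)$ for every $s\in S$. Let $T$ be a test as in (b), and let $\zeta$ be the lottery that Lemma 1 provides for $F$. Fix any $w\in\Omega$. The sets $F\cap C(s)$, for $s\in S$ with $w\in C(s)$, are finite, nonempty and nested. They therefore have a common point $w'\in F$. (If there is no such $s$, take any $w'\in F$.) By Definition 5, $T_\infty(w,P)=0$ implies $T(w',P)=0$. Consequently,
$$\zeta\{P\mid T_\infty(w,P)=1\}\ \ge\ \zeta\{P\mid T(w',P)=1\}\ \ge\ 1-\varepsilon .\qquad ∎$$

**Remark 3.** Apply Lemma 1 to a set $F$ containing one extension of each history of length $r$. On every sequence, the resulting finite lottery escapes rejection through period $r$ with probability at least $1-\varepsilon$. This recovers the finite-horizon lemma of Sandroni (2004), with the bound $1-\varepsilon$ announced in his Remark 1 in place of $1-\varepsilon-1/r$. See also Olszewski and Sandroni (2009b).
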